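# Towards Strong Statistical Watermarking: The Cost of Removal When the Attacker Holds the Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored watermarking speeds up detection with a public language model that approximates the target model. The same public model is available to anyone who wants to rewrite the watermark away. We determine the cost of removal for an attacker who holds the anchor, rewrites arbitrarily with unlimited computation, and receives $m$ nats of feedback from arbitrary oracles. For every model family and prior, the linear tradeoffs between quality, e-value evidence and feedback that can be guaranteed are exactly the hypercontractive inequalities between the model and its output.

We then approach this limit with detectors that do not know the model. If the anchor has independent relative errors of size at most $\rho$, one distortion-free watermark protects every notion of quality. Consider any standard that a blind guess meets with probability at most $\beta$. To meet it while escaping a level-$\alpha$ test, the attacker needs
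$$\sqrt m\ \ge\ \sqrt{(1-4\rho)\log(1/\beta)}-\rho\sqrt{\log(1/\alpha)}-O(1).$$
An attack shows that $1-4\rho$ cannot be raised above $1-\rho^2$. We also give an explicit anytime-valid detector, and a Gaussian watermark for subgaussian linear rewards that needs no independence assumption.

## 1 Introduction

Statistical watermarking identifies the output of a Large Language Model (LLM) by coupling the sampled tokens to a secret key (Aaronson, 2022; Kirchenbauer et al., 2023). Huang et al. (2026) introduced *Anchored E-Watermarking*, in which the generator and the detector share an open model $p_0$ that approximates the target model $q$, and evidence is measured by an e-value. They found the optimal growth rate and stopping time for unmodified text, and named incentivized adversaries as a direction for future work.

Such adversaries raise two difficulties. First, the anchor is public, so the attacker can use it to rewrite a response. The rewrite may share almost no tokens with the original, and guarantees based on edit distance then say nothing. Second, Zhang et al. (2024) showed that a quality oracle and a mixing perturbation oracle suffice to remove any watermark. A positive result must therefore count the feedback that the attacker uses.

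The attacker's incentive suggests what to protect. Text from the anchor is free, so the only reason to query the target is to obtain something better. The watermark should be inseparable from that advantage.

> *How much of the target's advantage over the anchor can an attacker keep without being detected, and at what cost in feedback?*

Call a rule for judging texts *$\beta$-hard* if no text written without access to the target passes it with probability above $\beta$. An attacker *launders* a response if its output passes the rule and is not flagged at level $\alpha$.

**Theorem 1.1** (Informal version of Theorems 4.1, 4.5 and 4.8).

1. *For any model family and prior, the bound*
$$\text{quality}\ \le\ a\cdot\text{evidence}+b\cdot\text{feedback}$$
*can be enforced for all notions of quality if and only if the model and its output satisfy the corresponding hypercontractive inequality.*
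2. *Suppose the anchor has independent relative errors of size at most $\rho<1/4$. One distortion-free watermark admits, for every $\beta$-hard rule, a model-agnostic detector with*
$$\mathbb P(\text{launder})\le\exp\Big\{m-\Big(\sqrt{(1-4\rho)\log(1/\beta)}-\rho\sqrt{\log(1/\alpha)}\Big)_+^2\Big\}.\tag{1}$$
*No watermark achieves this with a constant above $1-\rho^2$ in place of $1-4\rho$.*
3. *For arbitrary priors and subgaussian linear rewards, a model-agnostic Gaussian watermark attains the best $a$ up to a factor that depends only on the hypercontractivity constants.*

An attacker who never sees the response succeeds with probability at most $\exp(m)\beta$. For $\alpha\ge\beta$, the bound (1) gives $\mathbb P(\text{launder})\le\exp(m)\beta^{1-6\rho}$. With an accurate anchor, an attacker who sees the response but must avoid detection thus faces almost the same bound as one who starts from nothing.

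### 1.1 Related works

**Statistical watermarking and removal.** Anytime-valid detection is studied by Huang et al. (2026) and Su et al. (2026). Provable robustness usually concerns bounded edits (Kuditipudi et al., 2024; Christ and Gunn, 2024; Golowich and Moitra, 2024). Semantic watermarks tie the key to an embedding (Hou et al., 2024; Yossef et al., 2026). Harel-Canada et al. (2025) question the oracle assumptions of Zhang et al. (2024) empirically.

The closest work is that of Christ et al. (2024), who derive unremovability from the attacker's uncertainty about the model. We adopt that idea. Their scheme perturbs the model and assumes a Gaussian posterior, and their text guarantee covers attackers who alter the last-layer biases. Our schemes are distortion-free, allow arbitrary rewriting and oracle feedback, and come with matching attacks.

The principle that a watermark should resemble the signal it protects is classical (Cox et al., 1997; Su and Girod, 2002). So are watermarking games with a fixed distortion measure (Moulin and O'Sullivan, 2003).

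**Information inequalities.** The entropic form of hypercontractivity is due to Ahlswede and Gács (1976) and Nair (2014). The duality behind Theorem 4.1 is of the forward-reverse Brascamp–Lieb type (Liu et al., 2018). Lemma B.1 is a Rényi analogue of the less-noisy order of Körner and Marton (1977), tensorized by the Minkowski argument familiar from hypercontractivity. Theorem 4.8 rests on a conditional version, proved here, of the subgaussian comparison theorem (Liu, 2025; van Handel, 2025). Its proof uses the Bayesian method of Zadik (2026) and a coupling of Hua et al. (2026).

## 2 Preliminaries

### 2.1 Statistical watermarking

Fix a prompt known to all parties. Responses lie in a finite set $\mathcal X$, and the possible target models form a finite family $(q_\theta)$. A watermark consists of a key $K$, whose law does not depend on $\theta$, and a generator $W(x\mid\theta,k)$.

**Definition 2.1** (Distortion-free). A watermark is *distortion-free* if $\mathbb E\,W(x\mid\theta,K)=q_\theta(x)$ for all $\theta$ and $x$.

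All watermarks in this paper are distortion-free.

### 2.2 E-values

**Definition 2.2** (Detector). A *detector* assigns to each text $y$ a number $e(\theta,k,y)\ge0$ such that $\mathbb E\,e(\theta,K,y)\le1$ for all $\theta,y$. It is *model-agnostic* if it does not depend on $\theta$, and *informed* if it may.

The detector flags $y$ when $e\ge1/\alpha$. Any text written independently of the key is then flagged with probability at most $\alpha$. For sequential tests we use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

We also use the Donsker–Varadhan inequality $\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_P\exp f$, with equality for $Q\propto P\exp f$. A random vector $V$ is *$\sigma$-subgaussian* if $\mathbb E\exp\langle V,h\rangle\le\exp(\sigma^2\|h\|^2/2)$ for all $h$.

## 3 Problem Formulation

**Anchor distribution.** An attacker who knows the target can sample from it, so some uncertainty is necessary. Let $\Theta$ be drawn, independently of $K$, from a prior of full support that describes the attacker's knowledge. The anchor is the attacker's best prediction, $p_0=\mathbb E\,q_\Theta$, which we take to be positive. The designer knows the prior. The joint law $P$ of $\Theta$ and the response $X$ is the same for all watermarks.

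**Quality.** A *score* is any function $g(\theta,y)\ge0$ with $\mathbb E\,g(\Theta,y)\le1$ for every text $y$. The quality of $y$ is $\log g(\Theta,y)$. The normalization says that high quality cannot be expected from the anchor alone. Two examples are:

- the likelihood ratio $g=q_\theta(y)/p_0(y)$;
- $g=\mathbf 1\{y\in G_\theta\}/\beta$, for any acceptance rule $(G_\theta)$ that is $\beta$-hard, meaning $\sup_y\mathbb P(y\in G_\Theta)\le\beta$.

No metric, alignment or smoothness is assumed.

**Attacker.** The attacker outputs $Y=\mathcal A(X,F,\omega)$. Here $\mathcal A$ is any function, $\omega$ is independent of $(\Theta,K,X)$, and the *feedback* $F$ is any random variable with at most $\exp(m)$ values. This covers $m/\log2$ adaptive yes/no queries to a judge, to the target model or to the detector.

**Definition 3.1** (Security). Let $a,b>0$. A watermark is *$(a,b)$-secure for $g$* if some detector satisfies
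$$\mathbb E\Big[\Big(\frac{g(\Theta,y)}{e(\Theta,K,y)^a}\Big)^{1/b}\ \Big|\ X=x\Big]\le1\qquad\text{for all }x,y,\tag{2}$$
with the convention $0/0=0$.

**Proposition 3.2.** *Under (2), every attacker satisfies, with probability at least $1-\epsilon$,*
$$\log g(\Theta,Y)\le a\log e(\Theta,K,Y)+b\big(m+\log(1/\epsilon)\big).$$
*For the score of a $\beta$-hard rule,*
$$\mathbb P(\text{launder})\le\exp(m)\,(\beta/\alpha^a)^{1/b}.\tag{3}$$

*Proof.* The value of $(g/e^a)^{1/b}$ at $Y$ is at most the sum of its values at $\mathcal A(X,f,\omega)$ over all feedback values $f$. By (2), each term has mean at most $1$. Both claims follow from Markov's inequality. ∎

**Problem 3.3** (Cost of removal). For which $(a,b)$ is there a watermark that is secure for every score? When can its detectors be model-agnostic?

### 3.1 Anchors with independent errors

Two of our results concern the following autoregressive model. Let $\mathcal X=\mathcal V^T$, and let $\Theta=(\Theta_i)$ have finitely many independent coordinates, called *sites*. Each prefix $c$ consults one site $i(c)$, and no sequence consults a site twice. The target is
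$$q_\theta(v\mid c)=p_0(v\mid c)\big(1+\xi_{c,v}(\theta_{i(c)})\big),\qquad\mathbb E\,\xi_{c,v}=0.\tag{4}$$
The relative errors $\xi$ are independent along one response. Across different responses they may be strongly dependent, so a paraphrase can keep the whole advantage of the target.

In the *binary model*, $\mathcal V=\{\pm1\}$, the $\Theta_t$ are uniform signs, and token $t$ equals $v$ with probability $(1+\rho\Theta_tv)/2$.

## 4 Theoretical Results

For $Q\ll P$, write the two chain rules for relative entropy as
$$D(Q\|P)=D_Q(\Theta)+D_Q(X\mid\Theta)=D_Q(X)+D_Q(\Theta\mid X).$$

### 4.1 The exact limit

**Theorem 4.1** (Characterization). *For any model family, any prior and any $a,b>0$, a watermark that is $(a,b)$-secure for every score, with informed detectors, exists if and only if*
$$D_Q(\Theta)\le a\,D_Q(X\mid\Theta)+b\,D_Q(\Theta\mid X)\qquad\text{for all }Q\ll P.\tag{H}$$
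*In that case every watermark in which $X$ is a function of $(\Theta,K)$ has this property.*

Condition (H) is the entropic form of the hypercontractive inequality
$$\mathbb E[f(\Theta)h(X)]\le\|f\|_{(a+b)/(1+a)}\|h\|_{(a+b)/b}.$$
It is preserved under independent copies. For the binary model, the Bonami–Beckner inequality shows that it reads $\rho^2/a+1/b\le1-\rho^2$.

When (H) fails, there is an actual attack.

**Theorem 4.2** (Universal attack). *Let $(\Theta,X)$ consist of $n$ independent copies of a pair $(\Theta_1,X_1)$. Let $U$ be a finite random variable jointly distributed with that pair, and let*
$$0<u<I(U;\Theta_1),\qquad w>I(U;X_1\mid\Theta_1),\qquad r>I(U;\Theta_1\mid X_1).$$
*There are an $\exp(-nu)$-hard rule and an attacker with $m=nr$ that launders with probability $1-o(1)$ at level $\alpha=\exp(-nw)$, uniformly over all watermarks and informed detectors. If $(\Theta_1,X_1)$ violates (H), these can be chosen with $u>aw+br$.*

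In the last case the right side of (3) tends to zero while laundering succeeds. So (H) holds exactly when the bound (3) can be guaranteed for every number of copies.

**Remark 4.3** (Relationship to Zhang et al., 2024). Their impossibility theorem gives the attacker as many oracle calls as its random walk needs. Theorems 4.1 and 4.2 quantify how much oracle information removal takes.

### 4.2 Model-agnostic detection

The detector in Theorem 4.1 reruns the target model to recover $X$, much as a retrieval defense looks it up (Krishna et al., 2023). Dropping this access can destroy security altogether.

**Proposition 4.4.** *Let $(\Theta,X)$ consist of $n$ independent copies of a pair with $I(\Theta_1;X_1)>H(X_1\mid\Theta_1)$. For any fixed $a,b$ and all large $n$, no watermark is $(a,b)$-secure for every score with model-agnostic detectors.*

This applies to the binary model with $\rho=0.8$, where informed detectors succeed. For accurate anchors, however, model-agnostic detection loses almost nothing.

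In model (4), let the key at site $i$ be an independent copy $\Theta_i'$ of $\Theta_i$ together with an independent uniform sign $\varepsilon_i$. At prefix $c$, with $i=i(c)$, sample from
$$W(v\mid c)=q_\Theta(v\mid c)+\frac{1-\rho}{\rho}\,\varepsilon_i\,p_0(v\mid c)\,\xi_{c,v}(\Theta_i').\tag{5}$$
The watermark is an amplified error of a fictitious model. It has the same dependence across contexts as the information that the attacker wants to keep.

**Theorem 4.5** (Cost of removal). *Assume (4) with $|\xi_{c,v}|\le\rho$, where $0<\rho<1/4$.*

- **Achievability.** *The watermark (5) is distortion-free. It is $(a,b)$-secure for every score, with model-agnostic detectors, whenever*
$$\rho^2/a+1/b\le1-4\rho.$$
*In particular, for every $\beta$-hard rule and every $\alpha\in(0,1)$, some model-agnostic detector satisfies (1) against all attackers.*
- **Converse.** *Let $u,w,r>0$ satisfy $\sqrt r>\sqrt{(1-\rho^2)u}-\rho\sqrt w$, and let $\epsilon>0$ be small enough. In the binary model, set*
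$$\big(\log(1/\beta),\ \log(1/\alpha),\ m\big)=\epsilon T\,(u,w,r).$$
*For some $\beta$-hard rule, one attacker launders every watermark with probability tending to $1$ as $T\to\infty$.*

The bound does not depend on the vocabulary, the length or the smallest anchor probability. The generator does not depend on the score. The rule used in the converse is a threshold on the likelihood $q_\Theta(y)$.

### 4.3 Stopping time

We next weaken the assumption to $\mathbb E\,\xi_{c,v}^2\le\rho^2$, which allows the target to rule tokens out or to boost them by large factors.

Let $\mathcal H_i$ be the space of mean-zero functions of $\Theta_i$ with the $L^2$ inner product. Let the $K_i$ be independent standard Gaussian vectors in $\mathcal H_i$. At prefix $c$, write $i=i(c)$, $p_v=p_0(v\mid c)$ and $\xi_v=\xi_{c,v}$, and define $\zeta_v\in\mathcal H_i$ and $\gamma_v$ by
$$\zeta_v=\xi_v+\sum_{v'}p_{v'}\langle\xi_v,\xi_{v'}\rangle\zeta_{v'},\qquad\gamma_v=\frac{1-\rho^2}{2\rho}\,\|\zeta_v\|\,\mathrm{sign}\langle K_i,\zeta_v\rangle.\tag{6}$$
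Draw two independent tokens $V,V'$ from the target. Output $V$ with probability $(1+\gamma_V-\gamma_{V'})/2$, and $V'$ otherwise. This is one round of tournament sampling (Dathathri et al., 2024), with scores correlated like the errors of the anchor.

**Theorem 4.6** (Anytime-valid detection after rewriting). *Assume (4) with $\mathbb E\,\xi_{c,v}^2\le\rho^2$, where $0<\rho<1$. Set $a=8\pi\rho^2/(1-\rho^2)^2$ and $b=2+2a$. The tournament watermark is distortion-free and has the following properties.*

- **Stopping time.** *For $y\in\mathcal V^T$, let $h_j$ be $\sqrt{1+\xi_{y_{<j},y_j}}$ minus its mean, and let*
$$E_t=\exp\sum_{j\le t}\Big(\frac{\langle K_{i(y_{<j})},h_j\rangle}{\sqrt a}-\frac{\|h_j\|^2}{2a}\Big),\qquad\tau_\alpha=\inf\{t:E_t\ge1/\alpha\}.$$
*For text independent of the key, $\mathbb P(\tau_\alpha<\infty)\le\alpha$. For every attacker with output $Y\in\mathcal V^T$, with probability at least $1-\epsilon$,*
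$$\tau_\alpha\le\inf\Big\{t:\ \log\frac{q_\Theta(Y_{\le t})}{p_0(Y_{\le t})}\ge a\log\frac1\alpha+b\Big(m+\log\frac1\epsilon\Big)\Big\}.$$
- **All scores.** *If $\rho\le1/6$, the watermark is $(a,b)$-secure for every score, with model-agnostic detectors.*

For $\rho\le1/6$ we have $a\le27\rho^2$ and $b\le4$. The binary model forces $a\ge\rho^2$ and $b\ge1$, so both are optimal up to constants.

**Remark 4.7** (Relationship to Huang et al., 2026). Their condition $\|q-p_0\|_1\le\delta<\min_vp_0(v)$ gives $|\xi|<1/2$. The stopping-time bound therefore applies to every prior of the form (4) supported on their neighborhoods. Their stopping time counts unmodified tokens. Here the detector stops by the time the rewritten text has accumulated a fixed advantage over the anchor.

### 4.4 Arbitrary priors

We now drop model (4). The response may depend on $\Theta$ in any way, and may be a whole batch of answers to fixed prompts. We assume that
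$$D(Q\|P)\le L\big(D_Q(X\mid\Theta)+D_Q(\Theta\mid X)\big)\qquad\text{for all }Q\ll P.\tag{7}$$
Condition (H) implies (7) with $L=\max(1+a,b)$. So (7) holds whenever informed detectors can protect all scores.

Let $R=R(\Theta)\in\mathbb R^d$ be a reward vector, and put $M(X)=\mathbb E[R\mid X]$. Assume that $R$ is $1$-subgaussian, and that $R-M(X)$ is $1$-subgaussian given each value of $X$. Let $\sigma>0$ be the least subgaussian constant of $M(X)$. Each feature map $\psi$ from texts to $\mathbb R^d$ defines a score
$$g_\psi(\theta,y)=\exp\big(\langle R(\theta),\psi(y)\rangle-\|\psi(y)\|^2/2\big).$$

**Theorem 4.8** (Linear rewards). *Let $\bar\sigma=3L\sigma$.*

- **Achievability.** *There is a distortion-free watermark with key $K\sim N(0,I_d)$ that is $(a,b)$-secure for every $g_\psi$ whenever*
$$\bar\sigma^2/a+(1+\sqrt2\,\bar\sigma)^2/b\le1.$$
*The detector is model-agnostic: $e=\exp\big(c\langle K,\psi(y)\rangle-c^2\|\psi(y)\|^2/2\big)$ with $c=\bar\sigma/a$.*
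- **Converse.** *Any watermark that is $(a,b)$-secure for every $g_\psi$ has $a\ge\sigma^2$, even with informed detectors.*

The infimum of the achievable $a$ thus lies between $\sigma^2$ and $9L^2\sigma^2$, in every dimension.

## 5 Discussions

A public anchor lets the attacker replace the text, but it also determines what the attacker still lacks. When the key is shaped like that missing information, keeping quality requires either keeping evidence or obtaining the information elsewhere.

The guarantees are Bayesian. The designer must know a prior that describes the attacker, and any further knowledge counts as feedback. Distortion-freeness refers to one use of the key. The detectors for general scores, the generator of Theorem 4.8 and the attack are not claimed to be efficient, and we have not measured $\rho$ or $L$ for deployed models. An exact characterization for model-agnostic detectors, with arbitrary priors and arbitrary scores together, remains open.

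## References

- Aaronson (2022). My AI safety lecture for UT Effective Altruism.
- Ahlswede, Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*
- Christ, Gunn (2024). Pseudorandom error-correcting codes. *CRYPTO*.
- Christ, Gunn, Malkin, Raykova (2024). Provably robust watermarks for open-source language models. arXiv:2410.18861.
- Cox, Kilian, Leighton, Shamoon (1997). Secure spread spectrum watermarking for multimedia. *IEEE Trans. Image Process.*
- Dathathri et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature*.
- Golowich, Moitra (2024). Edit distance robust watermarks via indexing pseudorandom codes. *NeurIPS*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Harel-Canada et al. (2025). Sandcastles in the storm. arXiv:2505.06827.
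- Hou et al. (2024). SemStamp. *NAACL*.
- Hua, Song, Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
- Huang, Xu, Ramchandran, Jiao, Jordan (2026). Towards anytime-valid statistical watermarking. arXiv:2602.17608.
- *Information, estimation and the sub-Gaussian comparison theorem* (2026). arXiv:2612.31552.
- Kirchenbauer et al. (2023). A watermark for large language models. *ICML*.
- Körner, Marton (1977). Comparison of two noisy channels. *Topics in Information Theory*.
- Krishna et al. (2023). Paraphrasing evades detectors of AI-generated text, but retrieval is an effective defense. *NeurIPS*.
- Kuditipudi, Thickstun, Hashimoto, Liang (2024). Robust distortion-free watermarks for language models. *TMLR*.
- Liu (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Liu, Courtade, Cuff, Verdú (2018). A forward-reverse Brascamp–Lieb inequality. *Entropy*.
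- Moulin, O'Sullivan (2003). Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory*.
- Nair (2014). Equivalent formulations of hypercontractivity using information measures. *Int. Zurich Seminar*.
- Su, Girod (2002). Power-spectrum condition for energy-efficient watermarking. *IEEE Trans. Multimedia*.
- Su, Wang, Zhao (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.
- van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Yossef, Patashnik, Zamir (2026). Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.
- Zadik (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
- Zhang, Edelman, Francati, Venturi, Ateniese, Barak (2024). Watermarks in the sand. *ICML*.

## Appendix

**Notation.** For $f\ge0$ and $p\ne0$, let $\|f\|_p=(\mathbb Ef^p)^{1/p}$, and let $\|f\|_{p,x}$ be the same quantity given $X=x$. A law $Q\ll P$ of $(\Theta,X)$ is always extended to the key by the watermark's conditional law of $K$ given $(\Theta,X)$.

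## A Proofs of Theorems 4.1 and 4.2 and Proposition 4.4

*Proof of Theorem 4.1.* For necessity, apply Lemma A.1 with $g=dQ_\Theta/dP_\Theta$.

For sufficiency, suppose that $X$ is a function of $(\Theta,K)$, as in inverse-transform sampling. Fix $y$, and write $g(\theta)=g(\theta,y)$ and $\mu=a/b$. The detector can compute $X$. It therefore suffices to find $e(\theta,x)>0$ on the support of $P$ with
$$\sum_xq_\theta(x)e(\theta,x)\le1\ \ \text{for all }\theta,\qquad\max_x\mathbb E[g^{1/b}e^{-\mu}\mid X=x]\le1.$$
The maximum equals $\max_f\mathbb E[f(X)g^{1/b}e^{-\mu}]$, taken over probability densities $f$ relative to $p_0$. This expression is linear in $f$ and convex in $e$. By Sion's minimax theorem we may fix $f$ first.

Put $Z(\theta)=\sum_xq_\theta(x)f(x)^{1/(1+\mu)}$. Let $e^*=f^{1/(1+\mu)}/Z$ where $Z>0$, and $e^*=1$ elsewhere. Using $(1-\epsilon)e^*+\epsilon$ with $\epsilon\downarrow0$ shows that the infimum over $e$ is at most $S=\mathbb E[g^{1/b}Z^{1+\mu}]$.

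If $S>0$, define a law $Q$, supported where $f>0$, by
$$\frac{dQ}{dP}=\frac{f\,g^{1/b}(e^*)^{-\mu}}S=\frac{g^{1/b}Z^{1+\mu}e^*}S.$$
The second form shows that $Q(x\mid\theta)=q_\theta(x)e^*(\theta,x)$, so $\mathbb E_Q\log e^*=D_Q(X\mid\Theta)$. The first form and Donsker–Varadhan give
$$\log S\le D_Q(X)+\tfrac1bD_Q(\Theta)-\mu D_Q(X\mid\Theta)-D(Q\|P).$$
The right side equals $\frac1b[D_Q(\Theta)-aD_Q(X\mid\Theta)-bD_Q(\Theta\mid X)]$, which is at most $0$ by (H).

The minimax value is therefore at most $1$. Take a limit point of a minimizing sequence of functions $e$. It is positive wherever $g>0$, since the objective stays bounded. Setting $e=1$ where $g=0$ completes the proof. ∎

*Proof of Theorem 4.2.* Generate $U^n$ coordinatewise from $(\Theta,X)$, independently of $K$ given that pair. Regard its values $y$ as texts, and define
$$\ell_1=\log\frac{P(y\mid\theta)}{P(y)},\qquad\ell_2=\log\frac{P(y\mid\theta,x)}{P(y\mid\theta)},\qquad\ell_3=\log\frac{P(y\mid\theta,x)}{P(y\mid x)}.$$
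At $(\Theta,X,U^n)$, the ratios $\ell_j/n$ converge in probability to the three mutual informations in the statement. Fix $w'\in(I(U;X_1\mid\Theta_1),w)$ and $r'\in(I(U;\Theta_1\mid X_1),r)$.

*The rule.* Accept $y$ if $\ell_1\ge nu$. This rule is $\exp(-nu)$-hard by Markov's inequality, and $U^n$ passes it with probability $1-o(1)$.

*The detector.* A text drawn from $P(\cdot\mid\Theta)$, independently of $(K,X)$ given $\Theta$, is flagged with probability at most $\alpha$. The law of $(\Theta,K,X,U^n)$ has density $\exp(\ell_2)$ relative to that experiment. Hence $U^n$ is flagged with probability at most $\mathbb P(\ell_2>nw')+\alpha\exp(nw')=o(1)$.

*The attack.* We use rejection sampling. The attacker draws $\lfloor\exp(nr)\rfloor$ independent candidates from $P(\cdot\mid X)$. An oracle that knows $\Theta$ marks each with probability $\exp(\ell_3-nr')\mathbf 1\{\ell_3\le nr'\}$. It returns the first marked index, or $1$ if there is none, and the attacker outputs that candidate.

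Let $\chi=\mathbb P(\ell_3\le nr'\mid\Theta,X)$, evaluated at $U^n$. Then $\chi\to1$ in probability. Each candidate is marked with probability $\chi\exp(-nr')$, so some candidate is marked with probability $1-o(1)$. The first marked candidate has law $P(\cdot\mid\Theta,X)$ conditioned on an event of probability $\chi$. Thus $(\Theta,K,X,Y)$ is within total variation $o(1)$ of $(\Theta,K,X,U^n)$. None of these error terms depends on the watermark.

For the last claim, let $Q$ violate (H) for one copy. Take $U\in\{0,1\}$ with $\mathbb P(U=1\mid\Theta_1,X_1)=\epsilon\,dQ/dP$. The posterior is $Q$ given $U=1$, and $P+O(\epsilon)$ given $U=0$. So the three mutual informations are $\epsilon$ times the three divergences in (H), up to $O(\epsilon^2)$. For small $\epsilon$ the violation persists, and we choose $u,w,r$ close to these informations. ∎

*Proof of Proposition 4.4.* This is a soft-covering argument. Write $I=I(\Theta_1;X_1)$, $H=H(X_1\mid\Theta_1)$ and $N=\lceil\exp(nH)\rceil$. Let $\nu$ be the empirical law of $N$ independent samples from $p_0$, and let $Q=\nu\otimes P_{\Theta\mid X}$. If the watermark were secure for every score with model-agnostic detectors, Lemma A.1 would give $D_Q(\Theta)\le aD(Q_K\|P_K)$ for every $\nu$.

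Average both sides over the samples. By symmetry, we may draw $(\Theta,K)$ from its conditional law given the first sample $X$. Keeping only that sample's term in the density of $Q_\Theta$ gives
$$\mathbb E\,D_Q(\Theta)\ge nI-\log N.$$
Let $\ell(k,x)$ be the density of $P_{K\mid X=x}$ relative to $P_K$. Jensen's inequality over the other samples gives
$$\mathbb E\,D(Q_K\|P_K)\le\mathbb E\log\Big(1+\frac\ell N\Big)\le\mathbb E\log\big(1+\ell\,q_\Theta(X)\big)+\mathbb E\log\Big(1+\frac1{Nq_\Theta(X)}\Big),$$
where $\ell=\ell(K,X)$. Since $W\le1$, we have $\mathbb E[\ell\,q_\Theta(X)]\le\sum_xp_0(x)\int\ell(k,x)\,P_K(dk)=1$. The first term is therefore at most $\log2$. The second is at most $\log2+\mathbb E(-\log q_\Theta(X)-nH)_+=O(\sqrt n)$. Hence $n(I-H)=O(\sqrt n)$, a contradiction. ∎

### A.1 Supporting lemma

**Lemma A.1.** *Suppose (2) holds, $Q\ll P$, and $g(\Theta,y)>0$ almost surely under $Q$. Then*
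$$\mathbb E_Q\log g(\Theta,y)\le a\,D_Q(X\mid\Theta)+b\,D_Q(\Theta\mid X).$$
*If the detector is model-agnostic, $D_Q(X\mid\Theta)$ may be replaced by $D(Q_K\|P_K)$.*

*Proof.* Donsker–Varadhan given $X$, together with (2), yields $\mathbb E_Q[\log g-a\log e]\le bD_Q(\Theta\mid X)$. Donsker–Varadhan given $\Theta$ yields $\mathbb E_Q\log e\le D_Q(X\mid\Theta)$. If $e$ does not depend on $\theta$, we also have $\mathbb E_Q\log e\le D(Q_K\|P_K)$. ∎

## B Proofs of Theorems 4.5 and 4.6

In both watermarks the site keys are independent. The token law at prefix $c$ depends only on $(\Theta_{i(c)},K_{i(c)})$, and we check below that it averages over $K_{i(c)}$ to $q_\Theta(\cdot\mid c)$. No site is consulted twice, so $W(x\mid\theta,k)$ factors over sites. This has three consequences.

- The watermark is distortion-free.
- Given $X=x$, the pairs $(\Theta_i,K_i)$ are independent.
- Given $X=x$, the variable $\Theta_i$ has density $1+\xi$ relative to its prior. Here $\xi=\xi_{x_{<t},x_t}$ if $x$ consults site $i$ at step $t$, and $\xi=0$ otherwise.

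For $a,s,\eta>0$, an *$(a,s,\eta)$-transfer* at site $i$ is a measurable map $\Phi_i$, not necessarily linear, from nonzero functions $f\ge0$ of $\Theta_i$ to positive functions of $K_i$, such that
$$\|\Phi_if\|_{1/a}\le\mathbb Ef,\qquad\|\Phi_if\|_{-\eta,x}\ge\|f\|_{s,x}\quad\text{for all }x.\tag{8}$$
We set $\Phi_i0=0$. By scaling, it suffices to define $\Phi_if$ when $\mathbb Ef=1$. With $b=1/s+1/\eta$, Hölder's inequality gives
$$\|f/\Phi_if\|_{1/b,x}\le\|f\|_{s,x}\,\|1/\Phi_if\|_{\eta,x}\le1.\tag{9}$$
Lemma B.1 shows that, for $a\le1$, transfers at all sites give security for every score.

*Proof of Theorem 4.5.* Put $\Lambda=(1-\rho)/\rho$. The law (5) is nonnegative because $\rho+\Lambda\rho=1$. It sums to one because $\sum_vp_0(v\mid c)\xi_{c,v}=0$. It averages to the target over the sign. Given $X=x$, the key $K_i$ has density $1+\Lambda\varepsilon_i\xi(\Theta_i')$.

**Step 1: parameters.** Security for $(1,b)$ implies security for $(a,b)$ when $a>1$, using the detector $e^{1/a}$. We may therefore replace $a$ by $\min(a,1)$ and assume
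$$a\le1,\qquad\rho^2/a+1/b\le1-4\rho+\rho^2\le(1-\rho)^3-\rho.$$
Set $s=1/(b-\rho)$, $\eta=1/\rho$ and $t=a\eta$, so that $b=1/s+1/\eta$. Since $b>1$, we have $(1-\rho)^2s\le1/b$. It follows that
$$\rho^2(1+t)/a=\rho^2/a+\rho\le(1-\rho)^2(1-s-\rho).$$
In particular $1-s-\rho>0$, and
$$\frac{a\Lambda^2}{1+t}\ge\frac1{1-s-\rho}.\tag{10}$$

**Step 2: a game at one site.** Fix $f$ with $\mathbb Ef=1$. Let $\xi$ range over the compact convex set of mean-zero functions of $\Theta_i$ bounded by $\rho$ in absolute value. Let $e$ range over positive functions of $K_i$ with $\mathbb Ee=1$. With $z=\Lambda\varepsilon_i\xi(\Theta_i')$, define
$$J(e,\xi)=-\frac at\log\mathbb E[(1+z)e^{-t}]-\frac1s\log\mathbb E[(1+\xi)f^s].$$
If some $e$ has $J(e,\xi)\ge0$ for all $\xi$, then $\Phi_if=e^a$ satisfies (8).

The function $J$ is continuous and convex in $\xi$. It is concave in $e$, because power means of negative order are concave. By Sion's theorem, $\sup_e\min_\xi J=\min_\xi\sup_eJ$. The supremum on the left is attained, since $J(e,0)\to-\infty$ as any entry of $e$ tends to $0$. It remains to show that $\sup_eJ(e,\xi)\ge0$ for each fixed $\xi$.

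**Step 3: the two terms.** Put $\kappa=1/(1+t)$, and let $e$ tend to a multiple of $(1+z)^\kappa$. The first term of $J$ tends to $-\frac a{1-\kappa}\log\mathbb E(1+z)^\kappa$. The variable $z$ is symmetric with $|z|\le1$, and $\binom\kappa{2j}<0$ for all $j\ge1$. Hence
$$\mathbb E(1+z)^\kappa\le1-\tfrac12\kappa(1-\kappa)\,\mathbb Ez^2.$$
The limit of the first term is therefore at least $a\Lambda^2\,\mathbb E\xi^2/(2(1+t))$.

For the second term, put $\bar s=1/(1-s)$, so that $\bar s>1$ and $\bar s\rho<1$. Hölder's inequality gives
$$\frac1s\log\mathbb E[(1+\xi)f^s]\le\frac1{\bar s-1}\log\mathbb E(1+\xi)^{\bar s}.$$
For $|v|\le\rho$ we have $(1+v)^{\bar s-2}\le\max\{(1-\rho)^{-1},\exp(\bar s\rho)\}\le(1-\bar s\rho)^{-1}$. By Taylor's theorem, the right side is at most
$$\frac{\bar s\,\mathbb E\xi^2}{2(1-\bar s\rho)}=\frac{\mathbb E\xi^2}{2(1-s-\rho)}.$$
Now (10) gives $\sup_eJ\ge0$. Every site has a transfer, and Lemma B.1 proves security.

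**Step 4: the bound (1).** Write $B=\log(1/\beta)$, $A=\log(1/\alpha)$ and $c_0=1-4\rho$. The bound is trivial unless $\sqrt{c_0B}>\rho\sqrt A$. In that case take $a=\rho\sqrt{B/(c_0A)}$ and $1/b=c_0-\rho^2/a>0$. Then $(B-aA)/b=(\sqrt{c_0B}-\rho\sqrt A)^2$, and (3) gives (1).

**Step 5: converse.** Let $U\in\{\pm1\}$ have $\mathbb E[U\mid\Theta_1,X_1]=\sqrt{2\epsilon}\,(c_1X_1+c_2\Theta_1)$. A sign with mean $v$ has entropy $\log2-v^2/2+O(v^4)$. So, up to $O(\epsilon^2)$,
$$I(U;\Theta_1)=\epsilon(\rho c_1+c_2)^2,\quad I(U;X_1\mid\Theta_1)=\epsilon(1-\rho^2)c_1^2,\quad I(U;\Theta_1\mid X_1)=\epsilon(1-\rho^2)c_2^2.$$
By assumption we can choose $c_1,c_2>0$ with $(1-\rho^2)c_1^2<w$, $(1-\rho^2)c_2^2<r$ and $(\rho c_1+c_2)^2>u$. For small $\epsilon$, apply Theorem 4.2 with rates $\epsilon(u,w,r)$ and $n=T$. ∎

*Proof of Theorem 4.6.* **Step 1: the generator.** The first equation in (6) is a contraction with factor $\rho^2$ in the norm $\max_v\|\zeta_v\|$. It has a unique solution, and $\|\zeta_v\|\le\rho/(1-\rho^2)$. Thus $|\gamma_v|\le1/2$. Also $\sum_vp_v\zeta_v=0$, because $\sum_vp_v\xi_v=0$.

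With $q_v=q_\Theta(v\mid c)$, the tournament outputs $v$ with probability
$$q_v\Big(1+\gamma_v-\sum_{v'}q_{v'}\gamma_{v'}\Big).$$
This averages to $q_v$ over the key.

**Step 2: the posterior of the key.** Given the token $v$, the key $K_i$ has density $1+z$ relative to its prior, where
$$z=\gamma_v-\sum_{v'}p_{v'}\big(1+\langle\xi_v,\xi_{v'}\rangle\big)\gamma_{v'}.$$
The weights in this sum equal $\mathbb E[q_vq_{v'}]/p_v$ and form a probability vector, so $|z|\le1$. From (6), $\mathbb E[K_i\gamma_v]=2\zeta_v/\sqrt a$. The equation for $\zeta$ then gives $\mathbb E[K_iz]=2\xi_v/\sqrt a$.

Fix $h\in\mathcal H_i$ and let $\varphi(t)=\mathbb E\,z(K_i+th)$. Differentiating the Gaussian density gives $\varphi(0)=0$, $\varphi'(0)=2\langle\xi_v,h\rangle/\sqrt a$, and
$$|\varphi''(t)|=\big|\mathbb E\big[z(K_i+th)\big(\langle K_i,h\rangle^2-\|h\|^2\big)\big]\big|\le\|h\|^2.$$
The last step uses $\mathbb E|N^2-1|<0.97$ for a standard normal $N$. Since $\mathbb E[(1+z)\exp\langle K_i,h\rangle]=\exp(\|h\|^2/2)(1+\varphi(1))$, we obtain
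$$\mathbb E[\exp\langle K_i,h\rangle\mid X=x]\le\exp\big(2\langle\xi,h\rangle/\sqrt a+\|h\|^2\big).\tag{11}$$
This also holds at sites that $x$ does not consult.

**Step 3: an explicit transfer.** For $\mathbb Ef=1$, let $\mu=\mathbb E\sqrt f$ and $h=\sqrt f-\mu$. Then $\|h\|^2=1-\mu^2\le2(1-\mu)$. Define
$$\Phi_if=\exp\big(\sqrt a\,\langle K_i,h\rangle-\|h\|^2/2\big).$$
A Gaussian integral gives $\|\Phi_if\|_{1/a}=1$. With $\eta=1/(2a)$, inequality (11) applied to $-\eta\sqrt a\,h$ gives
$$\|\Phi_if\|_{-\eta,x}\ge\exp\big(2\langle\xi,h\rangle-\|h\|^2\big).$$
On the other hand,
$$\|f\|_{1/2,x}=(\mu+\langle\xi,h\rangle)^2\le\exp\big(2(\mu-1)+2\langle\xi,h\rangle\big)\le\exp\big(2\langle\xi,h\rangle-\|h\|^2\big).$$
So $\Phi_i$ is an $(a,\frac12,\frac1{2a})$-transfer. For $\rho\le1/6$ we have $a\le1$, and Lemma B.1 proves the claim about all scores.

**Step 4: stopping time.** For fixed $y$, the process $E_t$ is a product of independent factors of mean one. Ville's inequality gives the Type-I bound.

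Let $f_j=1+\xi_{y_{<j},y_j}$. Then
$$\Big(\frac{q_\Theta(y_{\le t})}{p_0(y_{\le t})\,E_t^a}\Big)^{1/b}=\prod_{j\le t}\Big(\frac{f_j}{\Phi_{i(y_{<j})}f_j}\Big)^{1/b}.$$
Given $X=x$, the factors are independent. They have mean at most one by (9), which does not require $a\le1$. By Ville's inequality, the product ever reaches $\exp(m)/\epsilon$ with probability at most $\epsilon\exp(-m)$.

Condition on $(X,\omega)$ and take a union bound over the feedback values. With probability at least $1-\epsilon$, for all $t$,
$$\log\frac{q_\Theta(Y_{\le t})}{p_0(Y_{\le t})}\le a\log E_t+b\Big(m+\log\frac1\epsilon\Big).$$
The bound on $\tau_\alpha$ follows. ∎

### B.1 Supporting lemma

**Lemma B.1** (Tensorization). *Let $a\le1$. If every site has an $(a,s,\eta)$-transfer, the watermark is $(a,1/s+1/\eta)$-secure for every score, with model-agnostic detectors.*

*Proof.* Suppose two disjoint blocks of sites have transfers $\Phi_1,\Phi_2$. For a nonzero $f(\theta_1,\theta_2)\ge0$, define
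$$f_1(\cdot,\theta_2)=\Phi_1[f(\cdot,\theta_2)],\qquad f_2(k_1,\cdot)=\Phi_2[f_1(k_1,\cdot)].$$
Then $f_2$ is a positive function of $(K_1,K_2)$. Apply (8) for $\Phi_2$, then Minkowski's inequality with exponent $1/a\ge1$, then (8) for $\Phi_1$:
$$\|f_2\|_{1/a}\le\big\|\mathbb E_{\Theta_2}f_1(K_1,\Theta_2)\big\|_{1/a}\le\mathbb E_{\Theta_2}\|f_1(\cdot,\Theta_2)\|_{1/a}\le\mathbb Ef.$$
Given $X=x$ the two blocks are independent. The same three steps, now using the reverse Minkowski inequality for the exponent $-\eta/s<0$, give
$$\|f_2\|_{-\eta,x}^s\ge\big\|\mathbb E_{\Theta_2\mid x}f_1(K_1,\Theta_2)^s\big\|_{-\eta/s,x}\ge\mathbb E_{\Theta_2\mid x}\|f_1(\cdot,\Theta_2)\|_{-\eta,x}^s\ge\|f\|_{s,x}^s.$$
So $f\mapsto f_2$ is a transfer for the union of the blocks. By induction there is a transfer $\Phi$ for all sites together.

Set $e(\cdot,y)=(\Phi[g(\cdot,y)])^{1/a}$, or $e(\cdot,y)=1$ if $g(\cdot,y)\equiv0$. The first inequality in (8) gives $\mathbb Ee\le1$, and (9) for $\Phi$ is (2). ∎

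## C Proof of Theorem 4.8

We use two known facts.

- **Log-concave couplings** (Hua et al., 2026, Proposition 3.3). Let $A$ be a finitely supported vector dominated in convex order by $(1-\epsilon)G$, where $G$ is standard Gaussian and $0<\epsilon<1$. Then $A$ can be coupled with $G$ so that $\mathbb E[G\mid A]=A$ and each conditional law of $G$ given $A$ has a log-concave density relative to the standard Gaussian.
- **Concentration** (Bakry–Émery and Herbst). A law with a log-concave density relative to the standard Gaussian is $1$-subgaussian after centering.

*Proof.* Apply Lemma C.2 to $V=M(X)/\sigma$. With $\lambda=2\sqrt2/3<1$, it gives
$$M(X)/\bar\sigma=\lambda A+\lambda B,\qquad A=\mathbb E[G\mid\Theta,X],\quad B=\mathbb E[G'\mid\Theta,X].$$
Here $G$ and $G'$ are standard Gaussian, $G$ is independent of $\Theta$, and $G'$ is independent of $X$.

Given $\Theta=\theta$, Jensen's inequality shows that $\lambda A$ is dominated in convex order by $\lambda G$. Apply the first fact for each $\theta$, drawing the Gaussian vector independently of $X$ given $(\Theta,A)$. This produces a standard Gaussian $K$ independent of $\Theta$. By the second fact, $K-\lambda A$ is $1$-subgaussian given $(\Theta,X)$.

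Let $W$ be the conditional law of $X$ given $(\Theta,K)$. Since $K$ is independent of $\Theta$ and $(\Theta,X)\sim P$, this watermark is distortion-free.

Given $X$, the vector $B$ is $1$-subgaussian by Jensen's inequality. Conditioning first on $(\Theta,X)$ shows that
$$K-M(X)/\bar\sigma=(K-\lambda A)-\lambda B$$
is $\sqrt2$-subgaussian given $X$. Subgaussian constants add by Hölder's inequality, so $R-\bar\sigma K$ is $(1+\sqrt2\,\bar\sigma)$-subgaussian given $X$.

For the stated detector, writing $\psi=\psi(y)$,
$$\log(g_\psi/e^a)=\langle R-\bar\sigma K,\psi\rangle-\tfrac12(1-\bar\sigma^2/a)\|\psi\|^2.$$
The left side of (2) is therefore at most
$$\exp\Big\{\frac{\|\psi\|^2}{2b}\Big(\frac{(1+\sqrt2\,\bar\sigma)^2}b+\frac{\bar\sigma^2}a-1\Big)\Big\}\le1.$$

For the converse, apply Lemma A.1 with $Q=\nu\otimes P_{\Theta\mid X}$ and $\psi(y)=ah$. Since $D_Q(\Theta\mid X)=0$ and $D_Q(X\mid\Theta)\le D(\nu\|p_0)$,
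$$\mathbb E_\nu\langle M,h\rangle-a\|h\|^2/2\le D(\nu\|p_0).$$
Choosing $\nu\propto p_0\exp\langle M,h\rangle$ gives $\log\mathbb E\exp\langle M(X),h\rangle\le a\|h\|^2/2$ for all $h$. Hence $\sigma^2\le a$. ∎

### C.1 Supporting lemmas

Let $Z$ be a finite random variable and $\phi=\phi(Z)\in\mathbb R^d$. Let $Y_s=s\phi+N$, where $N$ is an independent standard Gaussian vector, and put $\mathrm{mmse}(s)=\mathbb E\|\phi-\mathbb E[\phi\mid Y_s]\|^2$. The identity $\frac d{ds}I(Z;Y_s)=s\,\mathrm{mmse}(s)$ of Guo et al. (2005) and Fubini's theorem give
$$\mathcal J(\phi):=\int_0^\infty\mathrm{mmse}(s)\,ds=\int_0^\infty\frac{I(Z;Y_s)}{s^2}\,ds<\infty.$$

The next lemma is not new in substance. Part (i) is the area argument of Zadik (2026) with a penalty term. The two parts together give the subgaussian comparison theorem with the constant $2\sqrt2$ obtained in arXiv:2612.31552. We prove them because we need them separately.

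**Lemma C.1.**

(i) *The supremum of $\mathbb E\langle G,\phi\rangle$ over couplings of $Z$ with a standard Gaussian $G$ is at least $\mathcal J(\phi)/2$.*

(ii) *If $V=V(Z)$ is $1$-subgaussian, then $\mathbb E\langle V,\phi\rangle\le\sqrt2\,\mathcal J(\phi)$.*

*Proof.* (i) By Kantorovich duality, the supremum equals the infimum over real functions $\chi$ of
$$\mathbb E\max_z[\langle N,\phi(z)\rangle-\chi(z)]+\mathbb E\chi(Z).$$
Fix $\chi$ and define
$$\Psi(s)=\max_z\Big[\langle N,\phi(z)\rangle-\chi(z)-\frac s2\|\phi(z)-\phi(Z)\|^2\Big].$$
The maximizers are those of $\langle Y_s,\phi(z)\rangle-\chi(z)-\frac s2\|\phi(z)\|^2$, so we can choose a maximizer $z_s$ as a function of $Y_s$. The function $\Psi$ is piecewise linear, with $-\Psi'(s)=\frac12\|\phi(z_s)-\phi(Z)\|^2$ almost everywhere. This has mean at least $\mathrm{mmse}(s)/2$.

Taking $z=Z$ shows that $\mathbb E\Psi(S)\ge-\mathbb E\chi(Z)$. Therefore
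$$\mathbb E\Psi(0)+\mathbb E\chi(Z)\ge\mathbb E[\Psi(0)-\Psi(S)]\ge\frac12\int_0^S\mathrm{mmse}(s)\,ds.$$
Let $S\to\infty$.

(ii) Realize $Y_s$ as $(s^2\phi+\mathsf B_{s^2})/s$ for a Brownian motion $\mathsf B$. Then $Y_s$ is sufficient for $Z$ among the observations up to $s$. Hence $\hat V_s=\mathbb E[V\mid Y_s]$ and $\hat\phi_s=\mathbb E[\phi\mid Y_s]$ are martingales.

Let $v(s)=\mathbb E\|\hat V_s\|^2$. Donsker–Varadhan gives $\|\mathbb E_QV\|^2\le2D(Q\|P_Z)$ for every $Q$. Applying this to the posterior yields $v(s)\le2I(Z;Y_s)$. In particular $\hat V_s\to0$ as $s\to0$, while $\hat\phi_s\to\phi$ as $s\to\infty$, both in $L^2$.

Fix $\kappa>1$ and put $s_j=\kappa^j$ for $j\in\mathbb Z$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\langle V,\phi\rangle&=\sum_j\mathbb E\langle\hat V_{s_{j+1}}-\hat V_{s_j},\ \hat\phi_{s_{j+1}}-\hat\phi_{s_j}\rangle\\&\le\Big(\sum_js_j\big[\mathrm{mmse}(s_j)-\mathrm{mmse}(s_{j+1})\big]\Big)^{1/2}\Big(\sum_j\frac{v(s_{j+1})-v(s_j)}{s_j}\Big)^{1/2}.\end{aligned}$$
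The first sum is at most $\int s\,d(-\mathrm{mmse})=\mathcal J(\phi)$. The second is at most $\kappa\int s^{-1}\,dv=\kappa\int v(s)s^{-2}\,ds\le2\kappa\,\mathcal J(\phi)$. Let $\kappa\downarrow1$. ∎

**Lemma C.2** (Conditional subgaussian comparison). *Assume (7). Every $1$-subgaussian vector $V=V(\Theta,X)$ can be written as*
$$V=2\sqrt2\,L\,\big(\mathbb E[G\mid\Theta,X]+\mathbb E[G'\mid\Theta,X]\big),$$
*where $G$ and $G'$ are standard Gaussian vectors, $G$ is independent of $\Theta$, and $G'$ is independent of $X$.*

*Proof.* Let $Z=(\Theta,X)$. Let $\mathcal C_\Theta$ be the set of functions $\mathbb E[G\mid Z]$, over all standard Gaussian $G$ independent of $\Theta$. Define $\mathcal C_X$ in the same way. These sets lie in the finite-dimensional space $L^2(P;\mathbb R^d)$. They are convex, since couplings can be mixed. They are compact, since the couplings form a weakly compact set on which $G$ is uniformly integrable.

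Fix $\phi=\phi(Z)$. Lemma C.1(i), applied given each value of $\Theta$ and then given each value of $X$, yields
$$\max_{A\in\mathcal C_\Theta}\mathbb E\langle A,\phi\rangle\ge\frac12\int_0^\infty\frac{I(X;Y_s\mid\Theta)}{s^2}\,ds,\qquad\max_{B\in\mathcal C_X}\mathbb E\langle B,\phi\rangle\ge\frac12\int_0^\infty\frac{I(\Theta;Y_s\mid X)}{s^2}\,ds.$$
Applying (7) to the posterior of $Z$ given $Y_s$ and averaging gives
$$I(Z;Y_s)\le L\big(I(X;Y_s\mid\Theta)+I(\Theta;Y_s\mid X)\big).$$
Integrate this against $s^{-2}\,ds$ and use Lemma C.1(ii):
$$\mathbb E\langle V,\phi\rangle\le\sqrt2\,\mathcal J(\phi)\le2\sqrt2\,L\max_{C\in\mathcal C_\Theta+\mathcal C_X}\mathbb E\langle C,\phi\rangle.$$
This holds for every $\phi$. By the separating hyperplane theorem, $V/(2\sqrt2\,L)\in\mathcal C_\Theta+\mathcal C_X$. ∎
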